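\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\bw{\bm{w}}\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}\def\bv{\bm{v}}
\def\bg{\bm{g}}\def\bG{\bm{G}}\def\bxi{\bm{\xi}}\def\bzeta{\bm{\zeta}}
\def\E{\mathbb{E}}\def\Prob{\mathbb{P}}\def\R{\mathbb{R}}
\def\avg{\mathrm{avg}}

\title{The Price of Two Delays: Minimax Time of Asynchronous SGD\\
with Random Computation Times and Arbitrarily Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual-delayed asynchronous SGD (DuDe-ASGD) stores one stale gradient per worker, and its convergence rate contains no measure of data heterogeneity. We ask whether heterogeneity is then really free, and how fast any method can be under the same protocol. For smooth nonconvex local objectives, we determine the minimax time to reach a stationary point, up to powers of $\log n$, where $n$ is the number of workers. The result holds for every noise level, and each worker may have its own light-tailed law of computation time. The formula contains a product of two probabilities: that a new gradient arrives while its model is still current, and that the stored gradient it is compared with is recent. For identical workers with exponential computation times and exact gradients, the optimal time per descent step is $n^{-1/3}$ of a mean job. Existing heterogeneity-free guarantees charge a whole job, whereas $n^{-1/2}$ of a job suffices for identical data. Thus these guarantees can be improved by a polynomial factor, but no algorithm can remove the cost of heterogeneity, even on identical hardware.
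\end{abstract}

\section{Introduction}
In data-parallel training, a server sends models to workers and receives stochastic gradients of their local losses. Synchronous SGD waits for every worker before it moves. Asynchronous SGD (ASGD) uses gradients as they arrive. When the workers hold different data, an arriving gradient may say little about the global loss, so classical analyses of ASGD assume that local gradients are uniformly close \citep{mishchenko,koloskova}.

Wang, Sun, Wai and Zhang \citep{dude} removed this assumption. In their algorithm, DuDe-ASGD, a worker reports the difference between its new gradient and its previous one, and the server moves along the average of the latest gradients of all workers. They observed that this creates two delays. A gradient is computed at an old model, and it then continues to age in storage. Their aim was to neutralize heterogeneity while keeping the advantage of asynchrony.

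This leaves open whether that aim can be met. The guarantee of DuDe-ASGD, like those of later methods \citep{ringleader,rescaled}, charges at least one full computation time for each step of gradient descent that it emulates. When computation times are random, some jobs finish early, and with identical data these jobs allow many steps per mean computation time. With heterogeneous data, a single early gradient is useless on its own. We determine how much of the advantage survives.

\subsection{Our Contributions}
\begin{enumerate}[label=\arabic*),leftmargin=16pt]
\item We define a \emph{critical pace} $h^*$, which depends only on the laws of the computation times and on the noise level. We prove that the minimax expected time to reach $\E\|\nabla F\|^2\le\epsilon$ is
\[
T^*=\widetilde\Theta\Big(T_0+\frac{L\Delta}{\epsilon}\,h^*\Big).
\]
Here $T_0$ is the time needed to estimate one gradient of $F$, and the tilde hides only powers of $\log n$.

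\item The upper bound is attained by a new method, \emph{Ladder-ASGD}, which compares pairs of early gradients at several time scales. The lower bound holds for all randomized algorithms, with unlimited memory and full control of when each worker starts a job.

\item For identical workers with exponential times of mean $\mu$, and with $s=\sigma^2/\epsilon$,
\[
h^*\asymp\mu\Big(\frac{(1+s)^{1/6}}{n^{1/3}}+\sqrt{\frac sn}+\frac sn\Big).
\]
At low noise this improves existing heterogeneity-free guarantees by a factor $n^{1/3}$, up to logarithms. It is still a factor $n^{1/6}$ slower than what identical data allow. For gamma laws, the unavoidable loss comes arbitrarily close to the power $n^{1/2}$.
\end{enumerate}

\section{Problem Setup and Prior Art}
We consider
\begin{equation}\label{eq:opt}
\min_{\bw\in\R^p}F(\bw):=\frac1n\sum_{i=1}^nF_i(\bw),\qquad F_i(\bw):=\E_{\bxi\sim\Prob_i}[f_i(\bw;\bxi)],
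\end{equation}
with no relation assumed between the $F_i$.

\textbf{Protocol.} All workers are idle at time $0$. At any moment the server may give an idle worker $i$ a \emph{job}, that is, a query point $\bw$. The $m$-th job of worker $i$ lasts a random time $\Theta_{i,m}>0$, after which the server receives one stochastic gradient $\nabla f_i(\bw;\bxi)$ computed from a fresh sample. A running job cannot be changed or cancelled. Communication and server computation take no time. The server's decisions, including when to stop and what to output, may depend on everything it has seen and on a random seed. Vanilla ASGD and DuDe-ASGD follow this protocol.

We write $\Phi_i(t)=\Prob(\Theta_{i,m}\le t)$ and $\mu_i=\E\Theta_{i,m}$. The maximum and the average of the $\mu_i$ are $\mu_{\max}$ and $\mu_{\avg}$. Let $L$, $\Delta$ and $\sigma^2$ bound the smoothness, the initial gap and the noise variance (Section~\ref{sec:theory}), and put
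\[
D=\frac{L\Delta}{\epsilon},\qquad s=\frac{\sigma^2}{\epsilon},\qquad
T_0=\mu_{\max}+\frac{s\,\mu_{\avg}}{n},\qquad \Lambda=\lceil\log_2(8n)\rceil .
\]

Most work on time complexity takes the durations to be fixed. Tyurin and Richt\'arik \citep{malenia} proved that the optimal time is then of order $D(\mu_{\max}+\mu_{\avg}s/n)$ when only $F$ is assumed smooth. It is attained by Malenia SGD, and, under a stronger smoothness condition, by the asynchronous method Ringleader ASGD \citep{ringleader}. Rescaled ASGD \citep{rescaled} matches the leading term without a gradient table, under bounded heterogeneity. With fixed and equal durations, this complexity is the same as for identical data. The cost of heterogeneity in that theory therefore comes from unequal speeds.

Random durations have been studied for identical data \citep{dutta,mindflayer} and, in the memoryless case, for strongly convex finite sums \citep{glasgow}. We know of no matching upper and lower bounds for Problem~\eqref{eq:opt} with smooth local objectives and random durations. Appendix~\ref{sec:related} discusses further work and the sources of our techniques.

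\section{Ladder-ASGD}\label{sec:algorithm}
\textbf{The Critical Pace.} We first motivate the definition. Suppose that a method takes one step of length $\sqrt\epsilon/L$ every $h$ units of time. A local gradient at a model of age $a$ is then wrong by up to $\sqrt\epsilon\,a/h$.

Consider updating our knowledge of $\nabla F_i$ within a window of length $u<\mu_i$. The worker starts a job in the window with probability about $u/\mu_i$, and finishes it in time with probability about $\Phi_i(u)$. The result is useful only when compared with an earlier gradient of the same worker. That gradient belongs to a model of age about $a$ or less with probability $\Phi_i(a)$. Dividing the squared size of the difference by these probabilities suggests the following variance, in units of $\epsilon$:
\begin{equation}\label{eq:V}
V_i(u,h):=
\begin{cases}
\displaystyle\inf_{a\ge u}\ \frac{\mu_i}{u}\cdot\frac{s+(a/h)^2}{\Phi_i(u)\,\Phi_i(a)}, & u<\mu_i,\\[3mm]
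s\mu_i/u, & u\ge\mu_i .
\end{cases}
\end{equation}
The first expression is $+\infty$ if $\Phi_i(u)=0$. The second is the variance of a plain average. We may also ignore $nh/u$ workers during the window, since together they change $\nabla F$ by at most $\sqrt\epsilon$.

\begin{definition}
A pace $h>0$ is \emph{feasible} if for every $u\ge h$ there is a set $B\subseteq[n]$ with
\begin{equation}\label{eq:feasible}
|B|\le nh/u\qquad\text{and}\qquad\sum_{i\notin B}V_i(u,h)\le n^2 .
\end{equation}
The \emph{critical pace} $h^*$ is the infimum of the feasible paces.
\end{definition}

\textbf{Ladders.} Let $\lambda=C_1\Lambda^3$ for a large absolute constant $C_1$. Put $h=2\lambda h^*$ and $u_l=2^lh$ for the \emph{levels} $l=0,\dots,\Lambda$. By Lemma~\ref{lem:pace} in the appendix, there are sets $B_l$ with
\begin{equation}\label{eq:Bl}
|B_l|\le n2^{-l},\qquad\sum_{i\notin B_l}V_i(u_l,h)\le n^2/\lambda .
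\end{equation}
Necessarily $B_\Lambda=\emptyset$. We can and do take $B_l=\emptyset$ whenever $u_l\ge\lambda T_0$.

The \emph{ladder} of worker $i$ is an increasing list of levels. It starts at the least level $l_i$ such that $i\notin B_l$ for all $l\ge l_i$. A level $l$ with $u_l<\mu_i$ is followed by a level $l^+$ that minimizes $(s+4^{l'})/\Phi_i(u_{l'})$ over $l'>l$ with $u_{l'}\le4\mu_i$. The list ends at its first level $l_i^*$ with $u_{l_i^*}\ge\mu_i$. Lemma~\ref{lem:pace} gives $4\mu_i\le u_\Lambda$, so all these levels exist.

\textbf{Slots.} A \emph{slot} of level $l$ lasts time $u_l$. At its start, the server sends the current model to some workers. A job \emph{succeeds} if it returns within the slot. Otherwise its result is ignored, and the worker is \emph{retired}: it gets no job until its next averaging phase. Algorithm~\ref{algo} gives the schedule. All its coin flips are independent.

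\begin{algorithm}[t]
\caption{Ladder-ASGD}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bw^0$, the ladders, $\eta=\sqrt\epsilon/(40L\Lambda)$, $K=2\lceil400\Lambda D\rceil$
\FOR{$t=0,\dots,K-1$}
\FOR{each level $l$ on some ladder with $2^l\mid t$, in decreasing order}
\STATE \emph{Averaging phase.} Each worker with $l_i^*=l$ finishes any running job and computes $\lceil u_l/\mu_i\rceil$ gradients at $\bw^t$. Wait for them, and store their mean $\bar\bG_i$.
\STATE \emph{Reference slot.} Each unretired worker whose ladder contains $l>l_i$ gets a job with probability $2^{l-l_i^*}/(2\Lambda)$. On success, store the result $\bG^{\rm ref}_{i,l}$.
\STATE \emph{Probe slot.} Each unretired worker whose ladder contains $l<l_i^*$, and which succeeded in the latest reference slot of level $l^+$, gets a job with probability $2^{l-l^+}/2$. On success, store the result $\bG^{\rm pr}_{i,l}$.
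\ENDFOR
\STATE Form $\bg^t$ by \eqref{eq:g} and set $\bw^{t+1}=\bw^t-\eta\,\bg^t/\|\bg^t\|$ (no move if $\bg^t=0$)
\ENDFOR
\STATE \textbf{Output:} $\bw^t$, with $t$ uniform among the $K/2$ rounds having the smallest $\|\bg^t\|$
\end{algorithmic}
\end{algorithm}

\textbf{The Aggregated Gradient.} Let $X_{i,l}\in\{0,1\}$ indicate that worker $i$ had a successful job in the latest probe slot of level $l$. Let $q_{i,l}$ be the conditional probability of this event given that worker's success indicators in all earlier \emph{probe} slots. It can be computed from the numbers $\Phi_i(u_0),\dots,\Phi_i(u_\Lambda)$. The server uses
\begin{equation}\label{eq:g}
\bg^t=\frac1n\sum_{i=1}^n\Big(\bar\bG_i+\sum_{l}\frac{X_{i,l}}{q_{i,l}}\big(\bG^{\rm pr}_{i,l}-\bG^{\rm ref}_{i,l^+}\big)\Big),
\end{equation}
where $l$ runs over the ladder of worker $i$ without its top level.

\section{Theoretical Analysis}\label{sec:theory}
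\begin{assumption}\label{as:gap}
The starting point is $\bw^0=0$, and $F(\bw^0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
In \citep{dude} smoothness is stated for $F$, but the proof of Lemma~3 there applies it to each $F_i$. Assumption~\ref{as:smooth} is the condition that the analysis of DuDe-ASGD uses.
\begin{assumption}\label{as:noise}
For all $i$ and $\bw$, $\E\nabla f_i(\bw;\bxi)=\nabla F_i(\bw)$ and $\E\|\nabla f_i(\bw;\bxi)-\nabla F_i(\bw)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:time}
The durations are independent of each other, of the samples and of the server's seed. Those of worker $i$ have law $\Phi_i$, and $\E\exp(\Theta_{i,m}/(\kappa\mu_i))\le2$ for some $\kappa\ge1$.
\end{assumption}
Assumption~\ref{as:time} replaces a bound on the maximum delay. It covers fixed, uniform, exponential, shifted exponential and gamma durations, and it places no restriction on the ratios $\mu_i/\mu_j$. Below, $c$ and $C$ denote positive constants that depend at most on $\kappa$.

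An algorithm is \emph{correct} in dimension $p$ if its output satisfies $\E\|\nabla F(\hat\bw)\|^2\le\epsilon$ on every instance obeying Assumptions~\ref{as:gap}--\ref{as:noise}. It may know $L,\Delta,\sigma,\epsilon$ and all $\Phi_i$. Take the infimum of the worst-case expected running time over correct algorithms, and let $T^*$ be the supremum of this quantity over $p$. We assume throughout that $D\ge8\kappa^2$.

\subsection{Convergence Analysis of Ladder-ASGD}
As stressed in \citep{dude}, the current model depends on the stored gradients, so these cannot be treated as unbiased. Here there is a second dependence. The model depends on which workers recently succeeded, and this is correlated with which workers are free. Unconditional success probabilities in \eqref{eq:g} would therefore give a biased estimate. Conditioning on the whole history also fails, because a busy worker would have probability zero. We condition only on earlier probe successes, since the timing affects the iterates only through them.

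\begin{proposition}\label{prop:error}
Under Assumptions~\ref{as:smooth}--\ref{as:time}, $\E\|\bg^t-\nabla F(\bw^t)\|^2\le\epsilon/100$ for every $t$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:gap}--\ref{as:time}, Algorithm~\ref{algo} is correct in every dimension, and its expected running time is at most $C\Lambda^6(T_0+Dh^*)$.
\end{theorem}
The proofs are in Appendices~\ref{app:error} and~\ref{app:upper}.

\subsection{A Matching Lower Bound}
The hard objective requires the algorithm to find a sequence of hidden Gaussian vectors, which we call \emph{keys}. Each local gradient contains a multiple of the current key, added to a large offset that is private to the worker. The offsets nearly cancel in $F$. They are renewed at every dyadic scale as the algorithm advances, as quickly as smoothness permits, and their future values cannot be queried in advance. A job thus reveals much about the current key only if both it and the worker's previous job were short.

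\begin{proposition}\label{prop:hard}
Let $h=h^*/2$, and let $u\ge h$ be such that no set $B$ satisfies \eqref{eq:feasible}. For a sufficiently small constant $c$, put $M=\lfloor cDh/(\Lambda u)\rfloor$, and suppose that $\mu_{\max}\le T\le cMu/\Lambda^3$. Then there is a dimension in which every algorithm has an instance, obeying Assumptions~\ref{as:gap}--\ref{as:noise}, with
\[
\Prob\big(\text{the algorithm outputs by time $T$ a point with }\|\nabla F\|<2\sqrt\epsilon\big)\le1/3 .
\]
\end{proposition}

\begin{theorem}\label{thm:main}
For all $n\ge1$, all $\sigma\ge0$ and all laws $\Phi_1,\dots,\Phi_n$ obeying Assumption~\ref{as:time},
\[
c\Lambda^{-4}\,(T_0+Dh^*)\ \le\ T^*\ \le\ C\Lambda^{6}\,(T_0+Dh^*).
\]
\end{theorem}
The proofs are in Appendices~\ref{app:hard} and~\ref{app:main}. To isolate the effect of the data, we now take identical workers. Let $T^*_{\rm hom}$ be defined as $T^*$, but for instances with $F_1=\dots=F_n$.

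\begin{corollary}\label{cor}
Let all workers have the same law, with mean $\mu$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item If the law is exponential, then
\[
T^*=\widetilde\Theta\Big(\mu+\mu D\Big[\frac{(1+s)^{1/6}}{n^{1/3}}+\sqrt{\frac sn}+\frac sn\Big]\Big),\qquad
T^*_{\rm hom}=\widetilde O\Big(\mu+\mu D\Big[\sqrt{\frac{1+s}n}+\frac sn\Big]\Big).
\]
\item If the law is gamma with fixed shape $\alpha>0$ and $\sigma=0$, then $T^*_{\rm hom}=\widetilde O(\mu+\mu Dn^{-1/(1+\alpha)})$, whereas
\[
T^*=\widetilde\Theta(\mu+\mu Dn^{-\gamma}),\qquad
\gamma=\begin{cases}1/2,&\alpha\le1/2,\\ 1/(1+2\alpha),&1/2\le\alpha\le2,\\ 1/(3+\alpha),&\alpha\ge2.\end{cases}
\]
\end{enumerate}
\end{corollary}
In (b), $\gamma<1/(1+\alpha)$ for every shape. For small $\epsilon$, heterogeneity therefore always costs a power of $n$. In (a), it costs a factor $\widetilde\Omega(n^{1/6}/(1+s)^{1/3})$ for $s\le\sqrt n$ and large $D$.

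\subsection{Comparisons with Prior Works}
\begin{table}[t]
\centering\small
\caption{Time to reach $\E\|\nabla F\|^2\le\epsilon$ with arbitrarily heterogeneous data, up to logarithms. The first three rows are guarantees for fixed durations, as collected in \citep{ringleader}, where the update of DuDe-ASGD appears under the name IA$^2$SGD. The last column takes equal means $\mu$, $\sigma=0$ and small $\epsilon$.}\label{tab}
\begin{tabular}{llll}
\toprule
Algorithm & Durations & Time & Equal means\\
\midrule
Synchronous SGD & fixed & $D\mu_{\max}(1+s/n)$ & $D\mu$\\
DuDe-ASGD \citep{dude} & fixed & $D\mu_{\max}(1+s/n)$ & $D\mu$\\
Malenia \citep{malenia}, Ringleader \citep{ringleader} & fixed & $D(\mu_{\max}+\mu_{\avg}s/n)$ & $D\mu$\\
\midrule
Ladder-ASGD (Theorem~\ref{thm:upper}) & fixed or random & $T_0+Dh^*$ & $D\mu\,n^{-1/3}$ if exponential\\
Lower bound (Theorem~\ref{thm:main}) & fixed or random & $T_0+Dh^*$ & $D\mu\,n^{-1/3}$ if exponential\\
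\bottomrule
\end{tabular}
\end{table}

\textbf{Aggregation-Based Algorithms.} The earlier methods in Table~\ref{tab} also run with random durations. Their analyses need a gradient from every worker for each constant number of descent steps, so they gain nothing of polynomial order from early jobs. Lemma~\ref{lem:pace} shows that $h^*\le\mu_{\avg}(1+s/n)$ for all laws. Under Assumption~\ref{as:smooth}, our bound is thus never worse than theirs, up to logarithms.

\textbf{Lower Bounds.} The bound of \citep{arjevani}, used as the benchmark in \citep{dude}, counts samples and does not involve delays. The bounds of \citep{malenia,dynamics} require only $F$ to be smooth and treat deterministic speeds. They allow the whole objective to be placed on one worker, which is why Theorem~\ref{thm:upper} does not contradict them.

\section{Conclusion}
The minimax time of asynchronous optimization with arbitrarily heterogeneous data is determined by the critical pace, in which the delay of a new gradient and the delay of its stored predecessor both appear. Stored gradients remove heterogeneity constants from the rate, but they cannot restore the speed available with identical data. The result has limits. Ladder-ASGD needs to know the laws of the durations, and its logarithmic factors are not optimized. The lower bound is for high dimension. Cancellable jobs, heavy-tailed durations and durations that depend on the sample are not covered.

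\appendix
\section{Additional Related Works}\label{sec:related}
\textbf{The Value of Asynchrony.} Begunov and Tyurin \citep{begunov} show that synchronous methods are nearly optimal in many regimes. Tyurin \citep{bridging} studies whether further assumptions can close the gap between the homogeneous and heterogeneous time complexities. The gap in Corollary~\ref{cor} arises among statistically identical workers.

\textbf{Variance Reduction.} Telescoping gradient differences, with normalized steps or over nested checkpoints, come from SPIDER \citep{spider} and SNVRG \citep{snvrg}. Those methods can evaluate one component at two points on demand. Inverse-probability weights are due to Horvitz and Thompson \citep{ht}.

\textbf{Hard Instances.} Chains of hidden directions, and the coupling with a truncated oracle, follow \citep{carmon,arjevani}. Giving slower workers more of the signal follows \citep{malenia}. Product-weighted chains also appear in \citep{song}, and \citep{peng} gives tight bounds for sequential finite sums with individually smooth components. The Gaussian conditioning argument is the one used for approximate message passing \citep{bayati}.

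\section{Proofs of Main Results}
By rescaling $\bw$ and the losses, we take $L=\epsilon=1$. Then $\Delta=D$ and $\sigma^2=s$. Markov's inequality gives $\Phi_i(2\mu_i)\ge1/2$, and Assumption~\ref{as:time} gives $\E\Theta_{i,m}^2\le2\kappa^2\mu_i^2$.

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:pace}
Let $N(a)=|\{i:\mu_i>a\}|$.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item Every $h>h^*$ is feasible, and $h^*\le\mu_{\avg}(1+s/n)$.
\item $V_i(\lambda u,\lambda h)\le V_i(u,h)/\lambda$ for $\lambda\ge1$.
\item $a\sqrt{N(a)}\le2nh^*$ for all $a>0$. In particular, $\mu_{\max}\le2nh^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Increasing $h$ weakens both conditions in \eqref{eq:feasible}. For $h=\mu_{\avg}(1+s/n)$, take $B=\{i:\mu_i>u\}$. Then $|B|\le n\mu_{\avg}/u$, and the remaining sum is at most $sn\mu_{\avg}/u\le n^2$.

(ii) If $\lambda u<\mu_i$, replace $a$ by $\lambda a$ in \eqref{eq:V} and use that $\Phi_i$ is nondecreasing. Otherwise use $V_i(u,h)\ge s\mu_i/u$.

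(iii) Let $h$ be feasible and $x=nh/a$. If $a<h$, then $N(a)\le n\le x^2$. If $a\ge h$, each worker with $\mu_i>a$ has $V_i(a,h)\ge(a/h)^2$, so \eqref{eq:feasible} gives $N(a)\le x+x^2$. If $N(a)\ge1$, this forces $x\ge1/2$, and hence $N(a)\le3x^2$. Let $h\downarrow h^*$. For the last claim, let $a\uparrow\mu_{\max}$.
\end{proof}

\begin{lemma}\label{lem:weights}
Suppose that no $B$ satisfies \eqref{eq:feasible} at $(u,h)$, and let $k=u/h$. There are $\beta_i\in[0,k]$ with $\sum_i\beta_i=n$ and $\sum_i\beta_i^2/V_i(u,h)\le1$. Here $\beta_i=0$ if $V_i=0$, and $0/0=0$.
\end{lemma}
\begin{proof}
Order the workers so that $V_1\ge\dots\ge V_n$, and let $b=\lfloor n/k\rfloor$. By hypothesis $b<n$ and $W:=\sum_{i>b}V_i>n^2$. If $V_{b+1}\ge nk$, put $\beta_i=n/(b+1)\le k$ for $i\le b+1$ and $\beta_i=0$ otherwise. The sum is then at most $nk/V_{b+1}\le1$. If $V_{b+1}<nk$, put $\beta_i=nV_i/W\le k$ for $i>b$ and $\beta_i=0$ otherwise. The sum is then $n^2/W\le1$.
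\end{proof}

\begin{lemma}\label{lem:q}
For every level $l<l_i^*$ on the ladder of worker $i$ and every probe slot of that level, $q_{i,l}>0$ almost surely, and
\[
(s+4^{l^+})\,\E[1/q_{i,l}]\le C\Lambda\,V_i(u_l,h).
\]
\end{lemma}
\begin{proof}
Call the period between two averaging phases of worker $i$ a \emph{cycle}. Draw a coin and a duration for each of its slots in advance. Mark the slot \emph{skipped} if the coin says no, \emph{fast} if the coin says yes and the duration fits in the slot, and \emph{slow} otherwise. The marks are independent, and the worker's successes in a cycle are determined by its own marks in that cycle. The coin probabilities of the reference slots in a cycle sum to at most $1/2$. So do those of the probe slots that use any one reference.

Fix a probe slot. The probability that it and its reference are both fast is
\[
\bar q=\frac{2^{l-l_i^*}}{4\Lambda}\Phi_i(u_l)\Phi_i(u_{l^+})\ge\frac{u_l\,\Phi_i(u_l)\Phi_i(u_{l^+})}{16\Lambda\mu_i},
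\]
since $u_{l_i^*}\le4\mu_i$. This is positive, because $i\notin B_l$ implies $V_i(u_l,h)<\infty$.

Let $S$ be a possible set of earlier successful probes in the cycle, and let $A$ be the set of their references. Let $W$ be the probability that all slots in $S\cup A$ are fast. The history $S$ has probability at most $W$. Now consider the event that:
\begin{itemize}[leftmargin=16pt]
\item the slots in $S\cup A$, the fixed probe and its reference are fast;
\item all other references in the cycle are skipped;
\item all other probes using one of the fast references are skipped.
\end{itemize}
Its probability is at least $W\bar q\,2^{-|A|-2}$. On this event the worker is never retired, the history is $S$, and the fixed probe succeeds. Hence $q_{i,l}\ge\bar q\,2^{-|A|-2}$. Since $|A|$ is at most the number of unskipped references, $\E2^{|A|}\le e^{1/2}$. Thus $\E[1/q_{i,l}]\le7/\bar q$.

Finally, because $\Phi_i(2\mu_i)\ge1/2$, some $a\in[u_l,2\mu_i]$ attains the infimum in \eqref{eq:V} within a factor $4$. The least $l'>l$ with $u_{l'}\ge a$ has $u_{l'}\le2a\le4\mu_i$. By the choice of $l^+$,
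\[
\frac{\mu_i}{u_l}\cdot\frac{s+4^{l^+}}{\Phi_i(u_l)\Phi_i(u_{l^+})}\le16V_i(u_l,h).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $T\ge\mu_i$ and $Q_i=\max\{m\ge0:\Theta_{i,1}+\dots+\Theta_{i,m}\le T\}$. Under any algorithm, worker $i$ finishes at most $Q_i$ jobs by time $T$, and $\E Q_i+2\le CT/\mu_i$.
\end{lemma}
\begin{proof}
The first claim is immediate. Let $b=2\kappa^2\mu_i$. Since $(\Theta-b)_+\le\Theta^2/(4b)$, we have $\E\min\{\Theta_{i,m},b\}\ge3\mu_i/4$. Wald's identity for the truncated durations, at the stopping time $Q_i+1$, gives $\frac34\mu_i\,\E[Q_i+1]\le T+b$.
\end{proof}

Call a $C^2$ function \emph{$(B,R)$-regular} if its value, gradient and Hessian are bounded in norm by $B$, $B/R$ and $B/R^2$.

\begin{lemma}\label{lem:mix}
Let $\phi_1,\dots,\phi_m$ be $(C_0,R)$-regular functions of disjoint blocks of variables. Put $g_j=\sin^2\phi_j$ and $P_j=g_1\cdots g_{j-1}(1-g_j)$. If $\Psi_1,\dots,\Psi_m$ are $(B,R)$-regular, then $\sum_jP_j\Psi_j$ is $(C'B,R)$-regular, where $C'$ depends only on $C_0$.
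\end{lemma}
\begin{proof}
Rescale so that $R=1$, and let dots denote derivatives along a unit direction. The blocks are disjoint, so $\sum_j\dot\phi_j^2\le C_0^2$ and $\sum_j\ddot\phi_j^2\le C_0^2$. Let $\bm\varphi=\bigotimes_j(\cos\phi_j,\sin\phi_j)$, a unit vector in $\R^{2^m}$. Replacing any subset of its factors by $(-\sin\phi_j,\cos\phi_j)$ produces an orthonormal family. Therefore
\[
\|\dot{\bm\varphi}\|^2=\sum_j\dot\phi_j^2,\qquad
\|\ddot{\bm\varphi}\|^2\le\sum_j\ddot\phi_j^2+3\Big(\sum_j\dot\phi_j^2\Big)^2 .
\]
Each $P_j$ is the sum of the squares of a set of coordinates of $\bm\varphi$, and these sets are disjoint. Hence $\sum_jP_j\le1$, $\sum_j|\dot P_j|\le2\|\dot{\bm\varphi}\|$ and $\sum_j|\ddot P_j|\le2\|\dot{\bm\varphi}\|^2+2\|\ddot{\bm\varphi}\|$. The product rule finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:error}}\label{app:error}
Fix $t$, and let $\bw^{[l]}$ be the iterate of round $2^l\lfloor t/2^l\rfloor$. The latest jobs of level $l$ were computed at this point. Let $\bm d_{i,l}=\nabla F_i(\bw^{[l]})-\nabla F_i(\bw^{[l^+]})$. Steps have length at most $\eta\le1$, so $\|\bm d_{i,l}\|\le2^{l^+}$. Telescoping along each ladder gives
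\[
\bg^t-\nabla F(\bw^t)=\frac1n\sum_i\big(\nabla F_i(\bw^{[l_i]})-\nabla F_i(\bw^t)\big)
+\sum_l\underbrace{\frac1n\sum_i\Big(\frac{X_{i,l}}{q_{i,l}}-1\Big)\bm d_{i,l}}_{\bm A_l}+\bm N .
\]
In $\bm A_l$, the index $i$ runs over the workers whose ladder contains $l$ below its top. The vector $\bm N$ collects the sampling errors of the gradients in \eqref{eq:g}, with their weights.

\underline{Staleness.} If $l_i\ge1$, then $i\in B_{l_i-1}$. By \eqref{eq:Bl}, the first term has norm at most $\frac\eta n\sum_{l<\Lambda}2^{l+1}|B_l|\le2\eta\Lambda=1/20$.

\underline{Bounding $\bm A_l$.} Attach the data samples in advance to the slots and averaging jobs. Every iterate is a function of these samples and of the probe indicators of earlier rounds. Condition on all samples and on all probe indicators that precede the slot in question. Then $\bm d_{i,l}$ and $q_{i,l}$ are fixed. Each worker's indicators depend only on its own marks, so the $X_{i,l}$ are conditionally independent with means $q_{i,l}$. Every worker in the sum lies outside $B_l$. By Lemma~\ref{lem:q} and \eqref{eq:Bl},
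\[
\E\|\bm A_l\|^2\le\frac1{n^2}\sum_i4^{l^+}\E[1/q_{i,l}]\le C\Lambda/\lambda .
\]

\underline{Bounding $\bm N$.} Condition instead on all marks. This fixes all weights. The sampling errors of distinct jobs are martingale differences, and each job occurs at most once in \eqref{eq:g}. Since $\E[X_{i,l}/q_{i,l}^2]=\E[1/q_{i,l}]$,
\[
\E\|\bm N\|^2\le\frac1{n^2}\sum_i\Big(V_i(u_{l_i^*},h)+2s\sum_l\E[1/q_{i,l}]\Big)\le C\Lambda^2/\lambda .
\]
By the triangle inequality, the root mean square error is at most $1/20+C\sqrt{\Lambda^3/\lambda}$. This is at most $1/10$ when $C_1$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\underline{Accuracy.} Let $\bm\delta^t=\bg^t-\nabla F(\bw^t)$ and $\bar\delta^2=\frac1K\sum_t\|\bm\delta^t\|^2$. Smoothness gives
\[
F(\bw^{t+1})\le F(\bw^t)-\eta\|\bg^t\|+\eta\|\bm\delta^t\|+\eta^2/2 .
\]
Summing, $\frac1K\sum_t\|\bg^t\|\le D/(\eta K)+\eta/2+\bar\delta\le0.1+\bar\delta$. Each of the $K/2$ candidate rounds therefore has $\|\bg^t\|\le2(0.1+\bar\delta)$, and the average of $\|\bm\delta^t\|^2$ over them is at most $2\bar\delta^2$. By Proposition~\ref{prop:error},
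\[
\E\|\nabla F(\hat\bw)\|^2\le8\,\E(0.1+\bar\delta)^2+4\,\E\bar\delta^2\le0.36 .
\]

\underline{Time.} Consider worker $i$ in an averaging phase of level $l$, so that $\mu_i\le u_l$. It starts at most one slot job per cycle in expectation, and the decision to start a job is independent of that job's duration. The remaining time $R_i$ of any running job thus satisfies $\E e^{R_i/(\kappa\mu_i)}\le3$. By convexity, the total duration $S_i$ of its $\lceil u_l/\mu_i\rceil$ new jobs satisfies $\E e^{S_i/(2\kappa u_l)}\le2$. By convexity again, $\E e^{(R_i+S_i)/(3\kappa u_l)}\le3$. The expected length of the phase is therefore at most $3\kappa u_l\ln(3n)$.

Level $l$ is visited at most $1+K/2^l$ times, and each visit takes expected time at most $C\Lambda u_l$. Since $B_l=\emptyset$ for $u_l\ge\lambda T_0$, every level on a ladder has $u_l\le h+4\lambda T_0$. The total expected time is at most
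\[
C\Lambda(h+\lambda T_0)+C\Lambda^2Kh\le C\Lambda^6(T_0+Dh^*).
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
Let $k=u/h\ge1$, write $V_i=V_i(u,h)$, and take $\beta_i$ from Lemma~\ref{lem:weights}. Let $\theta=c_0/\Lambda\le1/32$ for a small absolute constant $c_0$. The variable is $\bw=(\bx,\by_1,\dots,\by_M)$, with each block in $\R^d$. We write $o(1)$ for quantities that tend to zero as $d\to\infty$, uniformly over algorithms, with all other parameters fixed.

\paragraph{Step 1: the chain.}
Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Put $\omega(\by)=\sqrt{1+\|\by\|^2}$ and $\psi(\bx)=\chi(2-\|\bx\|/12)$.

For $j\in[M]$, draw independently a key $\bv_j\sim\mathcal N(0,I/d)$ and a uniform unit vector $\bz_j$. Let $r_j=8\cdot2^e$, where $e\le\Lambda$ is the largest integer with $2^e\mid j$. Then $\sum_jr_j\le C\Lambda M$. With a large absolute constant $A$, define
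\begin{align*}
\rho_j&=\|\by_j-(r_j+1)\bz_j\|, &
W_j&=-A\int_{\rho_j}^\infty\chi(t-1)\chi(r_j-t)\,dt,\\
g_j&=\sin^2\big(\tfrac\pi2\chi(3-\rho_j)\big), &
P_j&=g_1\cdots g_{j-1}(1-g_j),
\end{align*}
\[
U_j=\chi\big(2-8\|\bx-\bv_j\|\big)\,\big[\omega(\by_j-3\bz_j)-\omega(\by_j)-3\big],
\]
\[
G(\bw)=\tfrac12\|\bx\|^2+\sum_j\big[\omega(\by_j)+W_j\big]+\sum_jP_j\big[U_j-\psi(\bx)\langle\bx,\bv_j\rangle\big].
\]
The first link $j$ whose gate $g_j$ is closed draws $\bx$ towards $\bv_j$. Once $\bx$ is there, $U_j$ draws $\by_j$ into the well $W_j$, which opens the gate.

Suppose that all $\|\bv_j\|\le2$. The bracket in $U_j$ lies in $[-6,0]$. By Lemma~\ref{lem:mix}, the last sum in $G$ is $(C_2,1)$-regular for an absolute constant $C_2$ that does not depend on $A$. Take $A=C_2+2$. Then $\nabla G$ is $C$-Lipschitz, and
\begin{equation}\label{eq:Ggap}
G(0)\le M,\qquad G(\bw)\ge\tfrac12\|\bx\|^2+\sum_j\|\by_j\|-C\Lambda M .
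\end{equation}
We claim that
\begin{equation}\label{eq:large}
\rho_M\ge r_M\quad\Longrightarrow\quad\|\nabla G(\bw)\|\ge1/8 .
\end{equation}
If some $\rho_j\in[2,r_j-1]$, then $\|\nabla W_j\|=A$, so $\|\nabla_{\by_j}G\|\ge A-1-C_2=1$. Otherwise all gates are locally constant. Let $j$ be the first index with $\rho_j>r_j-1$. Near $\bw$, we have $P_j=1$ and all other weights vanish. There are three cases.
\begin{itemize}[leftmargin=16pt]
\item Suppose $\|\bx\|>12$. Then $U_j$ vanishes locally, and the gradient of $\psi(\bx)\langle\bx,\bv_j\rangle$ has norm at most $5\|\bv_j\|\le10$. So $\|\nabla_{\bx}G\|\ge2$.
\item Suppose $\|\bx\|\le12$ and $\|\bx-\bv_j\|\ge1/8$. Then $\nabla_{\bx}G=\bx-\bv_j+\nabla_{\bx}U_j$, and the last term is a nonnegative multiple of $\bx-\bv_j$.
\item Suppose $\|\bx-\bv_j\|<1/8$. Then $\nabla_{\by_j}G=\nabla\omega(\by_j-3\bz_j)+\nabla W_j$. The point $3\bz_j$ is at distance $r_j-2$ from the centre $(r_j+1)\bz_j$, and $\by_j$ is at distance more than $r_j-1$. Hence $\|\by_j-3\bz_j\|\ge1$ and $\langle\by_j-3\bz_j,\by_j-(r_j+1)\bz_j\rangle\ge0$. The first term has norm at least $1/\sqrt2$, and the two terms have nonnegative inner product.
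\end{itemize}
This proves \eqref{eq:large}.

\paragraph{Step 2: the local losses.}
Call worker $i$ \emph{slow} if $\mu_i>u$. For such a worker, let $E_i\ge0$ be the largest integer with $2^{E_i}u<\mu_i$. Lemma~\ref{lem:pace}(iii) gives $E_i\le\Lambda$. For $0\le e\le\Lambda$, define wider gates and their weights by
\[
g^e_b=\sin^2\big(\tfrac\pi2\chi(4-2^{-e}\rho_{b2^e})\big)\quad(b\ge1),\qquad
P^e_b=g^e_1\cdots g^e_b(1-g^e_{b+1})\quad(0\le b\le M/2^e),
\]
with $g^e_b=0$ if $b2^e>M$. For each slow worker, draw independent vectors $\bzeta_{ij},\bzeta^e_{ib}\sim\mathcal N(0,I/d)$, and put
\[
H_i=\theta k\sum_jP_j\,\psi(\bx)\langle\bx,\bzeta_{ij}\rangle
+\sum_{e=0}^{E_i}\theta k2^e\sum_bP^e_b\,\psi(\bx/2^{e+1})\langle\bx,\bzeta^e_{ib}\rangle .
\]
For the other workers, put $H_i=0$. With the data sample $\bxi\sim\mathcal N(0,I/d)$, define
\[
f_i(\bw;\bxi)=G(\bw)+(1-\beta_i)\sum_jP_j\,\psi(\bx)\langle\bx,\bv_j\rangle+H_i(\bw)+\theta\sqrt s\,\langle\bx,\bxi\rangle .
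\]
Since $\sum_i\beta_i=n$, we have $F=G+\frac1n\sum_iH_i$.

With probability $1-o(1)$, all keys and all vectors $\bzeta$ have norm at most $2$, and
\[
\Big\|\sum_i\bzeta_{ij}\Big\|\le2\sqrt{N(u)},\qquad\Big\|\sum_{i:\,E_i\ge e}\bzeta^e_{ib}\Big\|\le2\sqrt{N(2^eu)}
\]
for all $j,e,b$. Call such a draw \emph{valid}.

The function $\psi(\bx/2^{e+1})\langle\bx,\bzeta\rangle$ is $(C2^e\|\bzeta\|,2^e)$-regular. For a valid draw, Lemma~\ref{lem:mix} shows that each scale of $H_i$ has Hessian norm at most $C\theta k$. So $\nabla F_i$ is $C_3k$-Lipschitz for an absolute constant $C_3$. The same lemma, applied to the summed vectors and combined with Lemma~\ref{lem:pace}(iii), gives
\[
\|\nabla F-\nabla G\|\le C\theta\sum_{e=0}^\Lambda\frac{2^eu\sqrt{N(2^eu)}}{nh}\le C\theta\Lambda\le\frac1{16}
\]
when $c_0$ is small. By \eqref{eq:Ggap} and \eqref{eq:large}, we get $F(0)-\inf F\le C\Lambda M$, and $\|\nabla F\|\ge1/16$ wherever $\rho_M\ge r_M$.

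The instance given to the algorithm is $32Rf_i(\bw/R;\bxi)$ with $R=32C_3k$. It has smoothness at most $1$, noise variance at most $s$, and initial gap at most $Ck\Lambda M\le D$. Its gradient norm is at least $2$ wherever $\rho_M\ge r_M$. We keep the unscaled variables and show that, with probability at least $3/4-o(1)$, no point with $\rho_M<r_M$ is output by time $T$. Averaging over valid draws then proves the proposition.

\paragraph{Step 3: a truncated run.}
We define a modified run up to time $T$, with a \emph{stage} $J$ that starts at $0$. A job issued in stage $J$ is said to have stage $J$. It is answered using the formula for $f_i$ with $\rho_m$ replaced by $\infty$ for all $m>J$. If $J<M$ and its query has $\|\bx-\bv_{J+1}\|<1/4$, the job \emph{hits} key $J+1$, and the stage increases by one just after the job is issued. An output counts as a last query, and does not change the stage.

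An answer of stage $J$ involves $\bv_j$ and $\bzeta_{ij}$ only for $j\le J+1$, and $\bzeta^e_{ib}$ only for $b2^e\le J$. It involves $\bz_m$ with $m>J$ only if $m=J+1$ and the job is a hit. Consequently, the sequence of queries of stage less than $m$ is independent of $\bz_m$.

For fixed $\by_m$, the event $\rho_m<r_m$ requires $\langle\by_m/\|\by_m\|,\bz_m\rangle\ge\sqrt{2r_m+1}/(r_m+1)$, which has probability $o(1)$. There are at most $n+1+\sum_iQ_i$ queries. So, with probability $1-o(1)$, each query of stage $J$ has $\rho_m\ge r_m$ for all $m>J$. On this event truncation changes no answer, and the true and truncated runs agree. It remains to show that the truncated run reaches stage $M$ with probability at most $1/4+o(1)$.

\paragraph{Step 4: a key cannot be hit while it is cheap to hide.}
Fix $j$. Condition on the durations, the seed, all $\bz_m$, and all keys other than $\bv_j$. Let $Z$ be the matrix whose rows are the remaining Gaussian vectors: $\bv_j$ first, then all vectors $\bzeta$ and the samples of the first $Q_i$ jobs of each worker.

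Consider the run in which $U_j$ is deleted and the stage is never raised above $j-1$. It agrees with the truncated run up to and including the issue of the first job that hits key $j$. In this run, the answer to a query is a known function of $Z\bx$ and $\bm a^\top Z$, where the coefficient vector $\bm a$ is determined by the past. We reveal both with each answer.

Each such observation is linear in $Z$ given the previous ones. By induction, the conditional law of $Z$ is therefore its conditional mean plus $\Pi_1\widetilde Z\,\Pi_2$. Here $\widetilde Z$ is an independent copy of $Z$, and $\Pi_1,\Pi_2$ project onto the orthogonal complements of the vectors $\bm a$ and $\bx$ of the answered jobs.

Define the \emph{hiding cost} $I$ as the least $\|\bm b\|^2$ such that $(1,\bm b)$ is orthogonal to all these $\bm a$, with $I=\infty$ if there is no such $\bm b$. It is the squared size of the smallest shift of the other rows that cancels a unit shift of $\bv_j$. The first diagonal entry of $\Pi_1$ is at least $1/(1+I)$. While $I\le1$, the key $\bv_j$ is thus conditionally Gaussian with covariance at least $\Pi_2/(2d)$.

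By Anderson's inequality, a query issued at such a time hits key $j$ with conditional probability at most that of a chi-squared variable with $d-\sum_iQ_i$ degrees of freedom being below $d/8$. We take a union bound over queries and keys, and then average over the durations by dominated convergence. With probability $1-o(1)$, \emph{every key that is hit has hiding cost greater than $1$ at that moment}.

\paragraph{Step 5: charging the hiding cost to pairs of jobs.}
Put $\Theta_{i,0}=\infty$ and $a_{i,m}=\max\{u,\min\{\Theta_{i,m-1},\mu_i\}\}$. Give job $m$ of worker $i$ the charge
\[
Y_{i,m}=\frac{8\beta_i^2\,\mathbf 1\{\Theta_{i,m}\le u\}}{\theta^2\big(s+(a_{i,m}/h)^2\big)}\quad\text{if $i$ is slow},\qquad
Y_{i,m}=\frac{\beta_i^2}{\theta^2s}\quad\text{otherwise}.
\]
In the second case, $s=0$ implies $\beta_i=0$, and the charge is zero.

Suppose that the run reaches stage $M$ by time $T$. For $e\le\Lambda$, the \emph{block} $(e,b)$ consists of the stages $J<M$ with $\lfloor J/2^e\rfloor=b$. Call it \emph{long} if the run spends more than time $2^eu$ in it. Maximal long blocks are disjoint, so they contain at most $T/u\le M/2$ stages in total. Let $j-1$ be a stage that lies in no long block. We claim that the hiding cost of key $j$, when it is hit, is at most the total charge of the jobs of stage $j-1$ answered by then.

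Different workers have different private rows in $Z$, so we can treat each worker separately. Let worker $i$ have $\nu\ge1$ such jobs. They are consecutive, and each lasts at most $u$. In each of them, $\bv_j$ has coefficient $-\beta_iP_j\psi$, with $P_j\psi\in[0,1]$. No other answered job of this worker involves $\bv_j$.

Shifting the $\nu$ samples cancels the key at cost at most $\nu\beta_i^2/(\theta^2s)$. This proves the claim for a worker that is not slow. For a slow worker, we may instead shift $\bzeta_{ij}$, at cost $\beta_i^2/(\theta k)^2$. The cheaper option costs at most
\[
\frac{2\nu\beta_i^2}{\theta^2(s+k^2)} .
\]
Every one of the $\nu$ jobs after the first has $a_{i,m}=u$. So the charges cover this cost if $\nu\ge2$. They also cover it if $\nu=1$ and the job has $a_{i,m}=u$.

There remains a single job $m$ with $a_{i,m}>u$. Let $e$ be the largest integer with $2^eu<a_{i,m}$, and let $b=\lfloor(j-1)/2^e\rfloor$. Then $e\le E_i$ and $\Theta_{i,m-1}>2^eu$. Since block $(e,b)$ is not long, all earlier jobs of this worker have stage less than $b2^e$. Thus $\bzeta^e_{ib}$ occurs in no other answer.

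If $P_j\psi=0$ at the query, no shift is needed. Otherwise $\rho_1,\dots,\rho_{j-1}<3$ and $\|\bx\|<24$. In the truncated formula this gives $P^e_b=1$ and $\psi(\bx/2^{e+1})=1$, so $\bzeta^e_{ib}$ has coefficient $\theta k2^e\ge\theta a_{i,m}/(2h)$. Shifting this row or the sample, whichever is cheaper, costs at most $Y_{i,m}$. This proves the claim.

Together with Step 4, it shows that, outside an event of probability $o(1)$, reaching stage $M$ implies
\begin{equation}\label{eq:charges}
\sum_i\sum_{m\le Q_i}Y_{i,m}\ge M/2 .
\end{equation}

\paragraph{Step 6: the expected charge.}
Let $i$ be slow and $\mathcal A=\{u,2u,\dots,2^{E_i}u,2\mu_i\}$. If $\Theta_{i,m-1}\le2^{E_i}u$, then $a_{i,m}\ge a/2$ for the least $a\in\mathcal A$ with $\Theta_{i,m-1}\le a$. Otherwise $a_{i,m}\ge\mu_i/2$. Using $\Phi_i(2\mu_i)\ge1/2$, the independence of consecutive durations, and \eqref{eq:V},
\[
\E Y_{i,m}\le\frac{C\beta_i^2}{\theta^2}\sum_{a\in\mathcal A}\frac{\Phi_i(u)\Phi_i(a)}{s+(a/h)^2}
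\le C\Lambda^3\,\frac{\mu_i}{u}\cdot\frac{\beta_i^2}{V_i}.
\]
The final bound also holds for workers that are not slow, since they have $V_i=s\mu_i/u$.

The event $m\le Q_i$ implies $m-2\le Q_i$, and the latter event is independent of $Y_{i,m}$. By Lemmas~\ref{lem:count} and~\ref{lem:weights},
\[
\E\sum_i\sum_{m\le Q_i}Y_{i,m}\le\sum_i(\E Q_i+2)\sup_m\E Y_{i,m}
\le\frac{C\Lambda^3T}{u}\sum_i\frac{\beta_i^2}{V_i}\le\frac{C\Lambda^3T}{u}.
\]
For $T\le cMu/\Lambda^3$ and small $c$, Markov's inequality bounds the probability of \eqref{eq:charges} by $1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The upper bound is Theorem~\ref{thm:upper}. Fix $T_1>T^*$ and put $T=16T_1$. In every dimension there is a correct algorithm with expected time at most $T_1$. It stops by time $T$ with probability at least $15/16$.

\underline{The term $T_0$.} Take $p=1$ and $F_i(w)=w^2/2\pm b_iw$, with one unknown sign common to all workers.

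First, use exact gradients, with $b_i=n\sqrt D$ for one worker of mean $\mu_{\max}$ and $b_i=0$ for the others. An output made before this worker's first answer does not depend on the sign, and its squared gradient, averaged over the sign, is at least $D$. This event therefore has probability at most $1/D$. By the Cauchy--Schwarz inequality,
\[
T_1\ge\mu_{\max}-\sqrt{2\kappa^2\mu_{\max}^2/D}\ge\mu_{\max}/2 .
\]
In particular, $T\ge\mu_{\max}$.

Next, if $s>0$, let $b_i=4\mu_i/\mu_{\avg}$ and add $\mathcal N(0,s)$ noise to the gradients. An output on the wrong side of $0$ has $|F'|\ge4$, so it has probability at most $1/16$. The history up to time $T$ thus identifies the sign with probability at least $7/8$. By Pinsker's inequality, the two laws of this history have Kullback--Leibler divergence at least $1$. By Lemma~\ref{lem:count}, the divergence is at most $\sum_i2b_i^2\,\E Q_i/s\le CTn/(s\mu_{\avg})$. Hence $T\ge cT_0$.

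\underline{The term $Dh^*$.} By Lemma~\ref{lem:pace}, $0<h^*<\infty$. The pace $h=h^*/2$ is infeasible, so there is a $u$ as in Proposition~\ref{prop:hard}. It satisfies $u<T_0$, because $B=\emptyset$ works for $u\ge T_0$. If $M=0$, then $Dh\le C\Lambda u\le C\Lambda T$.

Otherwise, note that a correct algorithm outputs a point with $\|\nabla F\|<2$ by time $T$ with probability at least $1-\frac1{16}-\frac14>\frac13$. Proposition~\ref{prop:hard} then forces $T>cMu/\Lambda^3$, and the right side is at least a constant times $Dh^*/\Lambda^4$. Letting $T_1\downarrow T^*$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}
Take $\mu=1$. Constants may now depend on $\alpha$.

\underline{Heterogeneous data.} For identical workers, $h$ is feasible if $V(u,h)\le n$ for all $u\ge h$. Conversely, feasibility implies $V(u,h)\le2n$ for all $u\ge2h$. A gamma law has $\Phi(t)\asymp t^\alpha$ on $(0,2]$. So, for $u<1$,
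\[
V(u,h)\asymp u^{-1-\alpha}\min_{u\le a\le2}\frac{s+(a/h)^2}{a^\alpha}.
\]
For $\alpha=1$, the minimizer is the point of $[u,2]$ closest to $h\sqrt s$, which gives
\[
V(u,h)\asymp\frac s{u^2}+\frac{\sqrt s}{u^2h}+\frac1{uh^2}.
\]
The right side decreases in $u$, so the binding window is $u\asymp h$. For $s\le n$ this yields $h^*\asymp\sqrt{s/n}+(1+s)^{1/6}n^{-1/3}$. For $s>n$, the bound $V\ge s/u$ and Lemma~\ref{lem:pace}(i) give $h^*\asymp s/n$.

For $s=0$ and $u<1$, we have $V\asymp u^{1-2\alpha}/h^2$ if $\alpha\le2$, and $V\asymp u^{-1-\alpha}/h^2$ if $\alpha\ge2$. The binding window is $u\asymp1$ for $\alpha\le1/2$, and $u\asymp h$ otherwise. Hence $h^*\asymp n^{-\gamma}$. Theorem~\ref{thm:main} now gives both formulas for $T^*$.

\underline{Identical data.} Suppose that $h\le1$ and $nh\Phi(h)\ge64(1+s)$. Split the workers into $\lfloor1/h\rfloor$ groups of size at least $nh/2$. Send the current model to one group and wait for time $h$. If at least $16(1+s)$ gradients return, take a step of stepsize $1$ against their mean. By Chebyshev's inequality, this happens with probability at least $1/2$. Continue with the next group. After the last group, wait for all jobs, which takes expected time $O(\Lambda)$, and repeat.

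The steps taken are those of minibatch SGD with variance at most $1/16$. By the descent lemma, the average of $\E\|\nabla F\|^2$ over $\lceil4D\rceil$ steps is at most $1/2+1/16$. Thus $T^*_{\rm hom}\le C\Lambda(1+Dh)$. Take $h=C((1+s)/n)^{1/(1+\alpha)}$. If this exceeds $1$, the stated bounds follow instead from Theorem~\ref{thm:upper} and Lemma~\ref{lem:pace}(i). \qed

\end{document}
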